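\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{prop}{Proposition}
\newcommand{\example}{\smallskip\noindent{\it Example: }}
\newcommand{\remarkr}{\smallskip\noindent{\it Remark: }}
\newcommand{\Problem}{\smallskip\noindent{\it Problem: }}
\newcommand{\claim}{\smallskip\noindent{\it Claim: }}
\newcommand{\Case}{\smallskip\noindent{\it Case: }}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title[Complete Solutions of a Low Rank Flow]
{Complete Solutions and Saddle Connections \\
of a Flow for Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{low rank approximation, quasi-projection, global attractor,
nuclear norm, Bruhat order, Grassmannian, Morse--Smale flow}
\maketitle

\section*{Abstract}

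Let $A$ be a real matrix. The differential equation
$X'=(A-X)X^TX+XX^T(A-X)$ preserves rank and was designed to compute
low rank approximations of $A$. Its solutions exist for all positive
times.

\Problem Which solutions also exist for all negative times, and which
equilibrium points do they join?
\smallskip

I show that these solutions fill exactly the set of matrices which lie
between $0$ and $A$ in the nuclear norm. This set is the global
attractor. If $A$ has distinct positive singular values, then two
equilibrium points are joined precisely when they are comparable in the
Bruhat order. In each rank the unstable manifolds fill a Grassmannian
and have the closure relations of the Schubert cells, although the flow
need not preserve those cells. If the condition number of $A$ is at most
$7/2$, then the flow on the Grassmannian is Morse--Smale. In a fixed
rank, the same rule for connections holds for balanced linear networks
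of every depth.

\section*{Table of Contents}

\begin{itemize}
\item Introduction
\item Setting Up the Lyapunov Functions
\item Properties of the Complete Solutions
\item Properties of the Unstable Manifolds
\item Appendix: Standard Facts
\item References
\end{itemize}

\section{Introduction}

Fix $A\in\real^{m\times n}$ with $m\geq n$ and with singular values
$\sigma_1\geq\dots\geq\sigma_n$. The symbols $\langle\cdot,\cdot\rangle$
and $\Vert\cdot\Vert$ denote the Frobenius inner product and norm. The
spectral norm is $\Vert\cdot\Vert_2$, and the {\bf nuclear norm}
$\Vert\cdot\Vert_*$ is the sum of the singular values. Our subject is
the equation
\begin{equation*}
X'=F(X):=(A-X)X^TX+XX^T(A-X). \tag{*}
\end{equation*}
It goes back to Helmke and Moore (1994) and Helmke and Shayman (1995).
Driessel (2007) derived it by applying a ``quasi-projection'' to the
negative gradient of $f_A(X):=\frac12\Vert A-X\Vert^2$. It preserves
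each manifold $\Rank(k)$ of matrices of rank $k$, and
\begin{equation}\label{lyap}
\frac{d}{dt}f_A(X)=-\Vert(A-X)X^T\Vert^2-\Vert X^T(A-X)\Vert^2 .
\end{equation}

Orthogonal changes of basis do not alter the form of (*), so we take $A$
to be diagonal with entries $\sigma_i$. Call $A$ {\bf generic} if
$\sigma_1>\dots>\sigma_n>0$. Put $[l]:=\{1,\dots,l\}$. For
$I\subseteq[n]$, let $E_I$ be the diagonal matrix which keeps the
entries $\sigma_i$ with $i\in I$ and has zeros elsewhere. Driessel shows
that for generic $A$ these are all the equilibrium points, and that
$E_{[k]}$ is the only stable one in $\Rank(k)$. This tells us where a
solution can end. It does not tell us where a solution comes from, or
where it can go after leaving a saddle. Call a solution {\bf complete}
if it is defined for all real $t$.

\Problem {\bf Complete solutions.} Find all complete solutions of (*).
Decide which pairs of equilibrium points they join, and describe how the
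unstable manifolds fit together.
\smallskip

The {\bf Bruhat order} on subsets of $[n]$ is defined here by
$$
I\preceq J \quad\Longleftrightarrow\quad
|I\cap[l]|\leq|J\cap[l]| \ \text{ for } l=1,\dots,n.
$$
Put $\ell(I):=\#\{(j,i): j<i,\ i\in I,\ j\notin I\}$. For $|I|=k$, let
$W^u(I)$ and $W^s(I)$ be the unstable and stable manifolds of $E_I$ in
$\Rank(k)$. The first has dimension $\ell(I)$. Here is the main result.

\begin{prop}\label{main}
{\bf Phase portrait.} In {\rm(i)} the matrix $A$ is arbitrary. In
{\rm(ii)--(iv)} it is generic, and $0<k<n$.
\begin{itemize}
\item[(i)] The solution through $X$ is complete if and only if $X$
belongs to
$$
[0,A]:=\{X:\Vert X\Vert_*+\Vert A-X\Vert_*=\Vert A\Vert_*\}.
$$
As $t\to\infty$, the distance from $X(t)$ to $[0,A]$ tends to zero,
uniformly over all initial matrices.
\item[(ii)] Some solution tends to $E_I$ as $t\to-\infty$ and to $E_J$
as $t\to\infty$ if and only if $I\preceq J$. Along every such solution,
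$X$ has rank $|J|$ and $A-X$ has rank $n-|I|$.
\item[(iii)] The union $\G_k$ of the $W^u(I)$ with $|I|=k$ is a smooth
submanifold, diffeomorphic to the Grassmannian of $k$-planes in
$\real^n$. The closure of $W^u(I)$ is the union of the $W^u(J)$ with
$|J|=k$ and $I\preceq J$.
\item[(iv)] Let $|I|=|J|=k$. Then $W^u(I)$ and $W^s(J)$ are transversal
if $\ell(I)-\ell(J)\leq1$. If $\sigma_1\leq\frac72\sigma_n$, they are
transversal for all $I$ and $J$, and the flow on $\G_k$ is topologically
equivalent to the flow of $e^{tA}$ on the Grassmannian.
\end{itemize}
\end{prop}

There are two further results. The rule in (ii) holds in $\Rank(k)$ for
a large family of metrics (Proposition \ref{metrics}). This family
includes the euclidean metric and the metrics which govern deep linear
networks. We also obtain, for every orthogonally invariant norm, the
cohomology of the set of good rank $k$ approximations
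(Proposition \ref{norms}).

The Bruhat order is known to describe the connections of several other
matrix flows. See Duistermaat, Kolk and Varadarajan (1983) for linear
flows on flag manifolds, Shayman (1986) for the Riccati equation, and
Chernyakov, Sharygin and Sorin (2014) for the full symmetric Toda flow.
These are the closest earlier results. In them the invariant manifolds
are identified with Schubert cells, and the connections are read off
from the way the cells meet. That method is not available for (*). The
example at the end of Section 4 shows that a Schubert variety fails to
be invariant already when $n=4$. In its place I use the fact that every
singular value of $A-X$ is a Lyapunov function.

The work on low rank flows that I know concerns critical points and
forward convergence. Helmke and Shayman (1995) computed the indices of
the critical points of $f_A$. These numbers are the dimensions of the
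Schubert cells, and (iii) gives a reason. Feppon and Lermusiaux (2018)
and Hou, Li and Zhang (2021) study convergence for the euclidean metric.
Bah, Rauhut, Terstiege and Westdickenberg (2022) do so for deep linear
networks. I have not found the attractor of (*), or the connections of
these flows beyond the Riccati case, in the literature.

\remarkr Parts (i)--(iii) solve the problem posed above. Part (iv) is a
partial answer to a finer question. Its bound does not depend on $m$,
$n$, $k$ or the gaps between the singular values, but I do not know
whether any bound is needed.

\smallskip
{\it Contents summary:} Section 2 constructs the Lyapunov functions.
Section 3 proves (i) and (ii), finds the Grassmannian and treats the
other metrics. Section 4 proves (iii) and (iv), treats invariant norms
and ends with an example. The appendix states the quoted results, which
are labelled (A1)--(A5).

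\section{Setting up the Lyapunov functions}

In this section $A$ is arbitrary. We write $R:=A-X$ for the
{\bf residual}. Equation (*) has two readings:
\begin{equation}\label{two}
X'=(RX^T)X+X(X^TR),\qquad R'=-(XX^T)R-R(X^TX).
\end{equation}
Driessel uses the first to show that $X$ has constant rank. We apply
his argument to the second, whose form is familiar from gradient flows
for two-factor matrix factorization.

\begin{prop}\label{residual}
{\bf Singular values of the residual.} Along every solution of (*), the
rank of $R$ is constant and each singular value of $R$ is nonincreasing.
\end{prop}

\begin{proof}
Fix $t_0$. Solve $G_1'=-XX^TG_1$ and $G_2'=-G_2X^TX$, with the identity
as the value at $t_0$. By uniqueness for linear equations,
$R(t)=G_1(t)R(t_0)G_2(t)$. Both factors are invertible. Since $XX^T$ and
$X^TX$ are positive semidefinite, both have spectral norm at most one
for $t\geq t_0$. Multiplication by such a matrix increases no singular
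value.
\end{proof}

\begin{prop}\label{nuclear}
{\bf The triangle defect.} The function
$\Psi(X):=\Vert X\Vert_*+\Vert A-X\Vert_*-\Vert A\Vert_*$ is
nonnegative. It vanishes at every equilibrium point of (*) and is
nonincreasing along every solution.
\end{prop}

\begin{proof}
The first assertion is the triangle inequality. At an equilibrium point,
\eqref{lyap} gives $RX^T=0$ and $X^TR=0$. Thus $X$ and $R$ have
orthogonal row spaces and orthogonal column spaces, and their nuclear
norms add.

Along a solution, $\Vert X\Vert_*$ and $\Vert R\Vert_*$ are locally
Lipschitz in $t$. Take a time at which both are differentiable, and take
singular value decompositions $X=\sum x_iu_iv_i^T$ and
$R=\sum r_jp_jq_j^T$. Proposition \ref{facts} in the appendix gives
\begin{align*}
\frac{d}{dt}\Vert X\Vert_*&=\sum_i u_i^TF(X)v_i
=2\sum_{i,j}x_i^2r_j\,(u_i^Tp_j)(v_i^Tq_j),\\
\frac{d}{dt}\Vert R\Vert_*&=-\sum_j p_j^TF(X)q_j
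=-\sum_{i,j}x_i^2r_j\big((u_i^Tp_j)^2+(v_i^Tq_j)^2\big).
\end{align*}
The sum is $-\sum_{i,j}x_i^2r_j(u_i^Tp_j-v_i^Tq_j)^2\leq0$.
\end{proof}

\section{Properties of the complete solutions}

Let $r$ be the rank of $A$ and let
$\Sigma:=\diag(\sigma_1,\dots,\sigma_r)$. For symmetric matrices,
$Y\leq Z$ means that $Z-Y$ is positive semidefinite. By Proposition
\ref{facts},
\begin{equation}\label{interval}
[0,A]=\left\{\begin{pmatrix}Y&0\\0&0\end{pmatrix}:
Y=Y^T\in\real^{r\times r},\ 0\leq Y\leq\Sigma\right\}.
\end{equation}

\begin{prop}\label{attractor}
{\bf The global attractor.} Proposition \ref{main}(i) holds.
\end{prop}

\begin{proof}
We proceed in three steps.

\claim A solution which meets $[0,A]$ is complete and stays in $[0,A]$.

The field $F$ is tangent to the linear space of matrices which are
symmetric in the leading $r\times r$ block and zero elsewhere. In that
block, \eqref{two} reads
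$$
X'=(RX)X+X(RX)^T,\qquad R'=-X^2R-RX^2 .
$$
Hence $X$ and $R$ each evolve by congruence, and they remain positive
semidefinite in both directions of time. The set \eqref{interval} is
compact, so the solution is complete.

\claim Let $\mathcal B$ be the ball $\Vert X\Vert\leq2n\sigma_1+1$. A
solution which starts at time $0$ lies in $\mathcal B$ for all
$t\geq n/2$. Consequently a complete solution lies in $\mathcal B$ at
all times.

Put $y:=\Vert X\Vert^2$. Then
$$
y'=4\langle A-X,XX^TX\rangle\leq4\sigma_1y^{3/2}-4y^2/n .
$$
Outside $\mathcal B$ we therefore have $0<1/y<1$ and $(1/y)'\geq2/n$.
So a solution cannot leave $\mathcal B$, and it cannot stay outside for
a time $n/2$.

\claim A complete solution lies in $[0,A]$.

The solution is bounded, so its limit set as $t\to-\infty$ is nonempty
and invariant. The monotone quantity $f_A$ is constant on this set. By
\eqref{lyap}, the set consists of equilibrium points. Proposition
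\ref{nuclear} gives $\Psi(X(t))\to0$ as $t\to-\infty$. Since $\Psi$ is
nonnegative and nonincreasing, it vanishes along the whole solution.

\smallskip
Finally, let $X_j$ be any solutions starting at time $0$, and let
$t_j\to\infty$. The points $X_j(t_j)$ eventually lie in $\mathcal B$.
By the second claim and continuous dependence, the solution through any
of their limit points stays in $\mathcal B$ for all negative times. That
limit point therefore lies in $[0,A]$. This proves uniform attraction.
\end{proof}

{\it From now on $A$ is generic.} Matrices in $[0,A]$ vanish below row
$n$. When dealing with such matrices we delete the zero rows and regard
$A$ as a positive definite $n\times n$ matrix. We write $e_1,\dots,e_n$
for the standard basis. Limit sets of bounded solutions are connected,
and there are finitely many equilibrium points. So every complete
solution has a limit at each end.

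\begin{prop}\label{ranks}
{\bf The two ranks.} If a solution goes from $E_I$ to $E_J$, then $X$
has rank $|J|$ and $R$ has rank $n-|I|$.
\end{prop}

\begin{proof}
Both ranks are constant. By Proposition \ref{residual}, the nonzero
singular values of $R$ stay away from zero as $t\to-\infty$. So $R$ has
the rank of $A-E_I$. The solution lies in $[0,A]$ and is analytic in
$t$. By (A1) we may choose its eigenvalues $x$ and unit eigenvectors $w$
analytically. Then
$$
x'=w^T(RX^2+X^2R)w=2x^2\,w^TRw\geq0 .
$$
So the nonzero eigenvalues of $X$ stay away from zero as $t\to\infty$,
and $X$ has the rank of $E_J$.
\end{proof}

\begin{prop}\label{grass}
{\bf The Grassmannian.} The union of the $W^u(I)$ with $|I|=k$ is
$$
\G_k=\{A^{1/2}PA^{1/2}: P\text{ is an orthogonal projection of rank }k\}.
$$
On this set, equation (*) becomes
\begin{equation}\label{P}
P'=(\Id-P)APAP+PAPA(\Id-P).
\end{equation}
\end{prop}

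\begin{proof}
By Propositions \ref{attractor} and \ref{ranks}, the union consists of
those $X\in[0,A]$ for which $X$ has rank $k$ and $A-X$ has rank $n-k$.
Put $P:=A^{-1/2}XA^{-1/2}$. The conditions say that $0\leq P\leq\Id$,
that $P$ has rank $k$, and that $\Id-P$ has rank $n-k$. They hold
exactly for the orthogonal projections of rank $k$. Substitution in (*)
gives \eqref{P}.
\end{proof}

\remarkr The elements of $\G_k$ are the rank $k$ Nystr\"om
approximations $AZ(Z^TAZ)^{-1}Z^TA$ of $A$. See Gittens and Mahoney
(2016).
\smallskip

It is convenient to write \eqref{P} in a moving frame. Let $(U,V)$ be an
orthogonal matrix with $P=UU^T$, and put
$$
S:=U^TAU,\qquad B:=V^TAU,\qquad C:=V^TAV.
$$
The eigenvalues of $S$ and $C$ are the nonzero eigenvalues of $X$ and
$R$ respectively. The equations
\begin{equation}\label{frame}
U'=VBS,\qquad V'=-USB^T
\end{equation}
keep $(U,V)$ orthogonal and induce \eqref{P}. They imply
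\begin{equation}\label{SC}
S'=SB^TB+B^TBS,\qquad C'=-2BSB^T .
\end{equation}

\begin{prop}\label{bruhat}
{\bf Connections.} There is a solution from $E_I$ to $E_J$ if and only
if $I\preceq J$.
\end{prop}

\begin{proof}
The matrix $A-E_I$ has exactly $l-|I\cap[l]|$ singular values which are
at least $\sigma_l$. By Proposition \ref{residual}, this count cannot be
larger at the end of a solution than at its beginning. So the condition
is necessary.

Conversely, let $I\preceq J$. Write $I\setminus J=\{i_1<\dots<i_p\}$ and
$J\setminus I=\{j_1<\dots<j_q\}$. These two sets satisfy the same
inequalities as $I$ and $J$. Hence $p\leq q$, and $j_a<i_a$ for
$a\leq p$. Equation (*) respects block diagonal structure, so we can
build the solution in blocks.
\begin{itemize}
\item For $i\in I\cap J$ take the constant $\sigma_i$. For
$i\notin I\cup J$ take $0$.
\item For $j=j_a$ with $a>p$, take a solution of $x'=2x^2(\sigma_j-x)$
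which goes from $0$ to $\sigma_j$.
\item For $(j,i)=(j_a,i_a)$ with $a\leq p$, use \eqref{frame} in the
plane of $e_j$ and $e_i$, with $U=\sin\theta\,e_j+\cos\theta\,e_i$.
\end{itemize}
In the last case the equation is
$$
\theta'=(\sigma_j-\sigma_i)
(\sigma_j\sin^2\theta+\sigma_i\cos^2\theta)\sin\theta\cos\theta ,
$$
which has a solution going from $0$ to $\pi/2$. The direct sum of the
blocks goes from $E_I$ to $E_J$.
\end{proof}

This completes the proof of Proposition \ref{main}(ii).

We next record the linearization at $E:=E_I$, which is the map
$$
Z\mapsto(A-E)Z^TE+EZ^T(A-E)-ZE^TE-EE^TZ .
$$
Let $E^{ij}$ be the matrix units of $\real^{m\times n}$. The tangent
space of $\Rank(k)$ at $E$ has the following basis of eigenvectors,
shown with their eigenvalues:
\begin{equation}\label{table}
\begin{array}{lll}
E^{ij} & (i,j\in I) & -\sigma_i^2-\sigma_j^2,\\
E^{ji} & (i\in I,\ j>n) & -\sigma_i^2,\\
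E^{ij}-E^{ji} & (i\in I,\ j\in[n]\setminus I) & -\sigma_i(\sigma_i+\sigma_j),\\
E^{ij}+E^{ji} & (i\in I,\ j\in[n]\setminus I) & \sigma_i(\sigma_j-\sigma_i).
\end{array}
\end{equation}
So $E_I$ is hyperbolic in $\Rank(k)$, with $\ell(I)$ unstable
directions. The vectors in the last line span the tangent space of
$\G_k$.

We now replace the quasi-projection by a more general operator. Let
$\varphi(x,y)$ be a symmetric function of $x,y\geq0$ which vanishes at
$(0,0)$ and is positive elsewhere. Let $P_x$ and $Q_y$ be the spectral
projections of $(XX^T)^{1/2}$ and $(X^TX)^{1/2}$, and put
$$
\Phi_X(Z):=\sum_{x,y}\varphi(x,y)P_xZQ_y .
$$
Assume that $\Phi_X$ depends smoothly on $X\in\Rank(k)$. It is a
positive definite operator on the tangent space, and
\begin{equation*}
X'=\Phi_X(A-X) \tag{**}
\end{equation*}
is a gradient flow of $f_A$ on $\Rank(k)$. The choice $\varphi=x^2+y^2$
gives (*). The choice $\varphi=1$ away from $(0,0)$ gives the euclidean
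gradient flow. The choice
$$
\varphi=\sum_{j=1}^d x^{2(d-j)/d}\,y^{2(j-1)/d}
$$
gives the motion of the product matrix of a balanced linear network of
depth $d\geq2$. See Arora, Cohen and Hazan (2018).

\begin{prop}\label{metrics}
{\bf Other metrics.} Let $0<k<n$ and $|I|=|J|=k$. For every such
$\varphi$, equation (**) has a solution in $\Rank(k)$ from $E_I$ to
$E_J$ if and only if $I\preceq J$.
\end{prop}

\begin{proof}
At a critical point, the linearization of (**) is $\Phi_E$ composed with
the negative Hessian of $f_A$ on $\Rank(k)$. So it has the eigenvectors
\eqref{table}, and its eigenvalues differ from those listed by positive
factors.

Let $\mathcal P$ be the manifold of positive semidefinite $n\times n$
matrices of rank $k$, padded with zero rows. It is closed in $\Rank(k)$.
Since $\varphi$ is symmetric, the field (**) is tangent to it. Its
tangent space at $E_I$ contains all the unstable eigenvectors. Hence the
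unstable manifold of the restricted flow has dimension $\ell(I)$, and it
is the whole unstable manifold. A solution from $E_I$ to $E_J$ therefore
lies in $\mathcal P$.

Along this solution choose an orthonormal frame $V$ of $\ker X$ with
$V^TV'=0$. Differentiating $XV=0$ gives
$$
V'=-\Gamma AV,\qquad \Gamma:=\sum_{x>0}\frac{\varphi(x,0)}{x}P_x\geq0 .
$$
Thus $(V^TAV)'=-2V^TA\Gamma AV\leq0$. The ordered eigenvalues of $V^TAV$
are nonincreasing. They go from $(\sigma_j)_{j\notin I}$ to
$(\sigma_j)_{j\notin J}$, and so $I\preceq J$.

For the converse we use the blocks in the proof of Proposition
\ref{bruhat}. Now $p=q$, so only the $2\times2$ blocks need attention.
Put $X=x\,uu^T$ with $u=\sin\theta\,e_j+\cos\theta\,e_i$ and $j<i$. Then
$$
x'=\varphi(x,x)(u^TAu-x),\qquad
\theta'=\frac{\varphi(x,0)}{x}(\sigma_j-\sigma_i)\sin\theta\cos\theta .
$$
The point $(x,\theta)=(\sigma_i,0)$ is a saddle, and one of its unstable
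branches enters the region $\theta>0$. Along this branch $x$ stays in a
compact subset of $(0,\infty)$, because
$\sigma_i\leq u^TAu\leq\sigma_j$. Hence $\theta\to\pi/2$, and then
$x\to\sigma_j$.
\end{proof}

\section{Properties of the unstable manifolds}

We return to (*) and fix $0<k<n$. We need the variational equation of
\eqref{P}. Along a solution of \eqref{frame}, write a tangent vector as
$\delta P=V\xi U^T+U\xi^TV^T$, and give it the norm $\Vert\xi\Vert$.
Since $U^T\delta P\,U$ and $V^T\delta P\,V$ vanish, we have
$\xi'=V^T(\delta P)'U$. Linearizing \eqref{P} now gives
$$
\xi'=H\xi,\qquad H\xi:=(C\xi-\xi S)S+B(B^T\xi+\xi^TB).
$$
The operator $H$ is self-adjoint, so the adjoint equation is
\begin{equation}\label{adj}
\eta'=-H\eta .
\end{equation}

\begin{prop}\label{trans}
{\bf Transversality.} Let $|I|=|J|=k$. Assume that
$\ell(I)-\ell(J)\leq1$ or that $\sigma_1\leq\frac72\sigma_n$. Then
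$W^u(I)$ and $W^s(J)\cap\G_k$ are transversal in $\G_k$, and $W^u(I)$
and $W^s(J)$ are transversal in $\Rank(k)$.
\end{prop}

\begin{proof}
By \eqref{table}, $W^s(J)$ is transversal to $\G_k$ at $E_J$. By
continuity and invariance it is transversal to $\G_k$ everywhere. So the
first conclusion implies the second.

If $I=J$, the intersection is the hyperbolic point $E_I$. By Proposition
\ref{bruhat} we may therefore assume $I\prec J$. Fix a solution from
$E_I$ to $E_J$, and let $\eta$ be a solution of \eqref{adj} which tends
to zero at both ends. By (A2), it is enough to show that $\eta=0$.

\Case $\ell(I)-\ell(J)\leq1$.

List $I$ and $J$ in increasing order. Each element of $J$ is at most the
corresponding element of $I$, and $\ell(I)=\sum_{i\in I}i-k(k+1)/2$. So
$J$ is obtained from $I$ by replacing one element $p+1$ by $p$.

The ordered eigenvalues of $S$ are nondecreasing, by the proof of
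Proposition \ref{ranks}. Those of $C$ are nonincreasing. Comparing the
two ends, we see that each of these matrices has one eigenvalue in
$[\sigma_{p+1},\sigma_p]$, and that its other eigenvalues are constant
and simple.

Let $w$ be a unit eigenvector of $S$ for a constant eigenvalue
$\sigma_i$. By \eqref{SC}, $0=w^TS'w=2\sigma_i\Vert Bw\Vert^2$. Hence
$AUw=\sigma_iUw$, and $Uw=\pm e_i$. In the same way, a unit eigenvector
$w$ of $C$ for a constant eigenvalue $\sigma_j$ satisfies $B^Tw=0$ and
$Vw=\pm e_j$.

So we may take the columns of $U$ to be the $e_i$ with $i\in I\cap J$
and one more vector $u$. We may take the columns of $V$ to be the $e_j$
with $j\notin I\cup J$ and one more vector $v$. The vectors $u$ and $v$
span the plane of $e_p$ and $e_{p+1}$. Put $s:=u^TAu$, $c:=v^TAv$ and
$b:=v^TAu$. Then $S$ and $C$ are diagonal, and $b$ is the only nonzero
entry of $B$. Equation \eqref{adj} splits into scalar equations
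$y'=-h(t)y$, where $h$ is one of
$$
\sigma_i(\sigma_j-\sigma_i),\qquad s(\sigma_j-s),\qquad
\sigma_i(c-\sigma_i)+b^2,\qquad s(c-s)+2b^2 .
$$
The triple $(s,c,b)$ goes from $(\sigma_{p+1},\sigma_p,0)$ to
$(\sigma_p,\sigma_{p+1},0)$, so all limits of $h$ are nonzero. A nonzero
$y$ can decay at both ends only if $h(-\infty)<0<h(\infty)$. Each of the
first three functions has the same sign at both ends, since
$i,j\notin\{p,p+1\}$. The fourth is positive at $-\infty$. Hence
$\eta=0$.

\Case $\sigma_1\leq\frac72\sigma_n$.

We use a monotone indefinite quadratic form, a standard device in
hyperbolic dynamics; compare Lewowicz (1980). Put
$$
D:=C\eta-\eta S,\qquad M:=B^T\eta,\qquad N:=\eta B^T,\qquad
q:=\langle\eta,D\rangle .
$$
Then \eqref{adj} reads $\eta'=-(DS+BM+N^TB)$. From \eqref{SC} and
$\eta S=C\eta-D$ we get
\begin{align*}
\langle\eta,C'\eta\rangle&=-2\Vert S^{1/2}M\Vert^2,\\
\langle\eta,\eta S'\rangle&=2\langle\eta SB^T,N\rangle
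=2\Vert C^{1/2}N\Vert^2-2\langle D,NB\rangle .
\end{align*}
Put $\alpha:=\Vert DS^{1/2}\Vert$, $\beta:=\Vert S^{1/2}M\Vert$ and
$\gamma:=\Vert C^{1/2}N\Vert$. Since
$q'=2\langle D,\eta'\rangle+\langle\eta,C'\eta-\eta S'\rangle$, we obtain
\begin{equation}\label{q}
-\tfrac12q'=\alpha^2+\beta^2+\gamma^2+\langle D,\,BM+(N^T-N)B\rangle .
\end{equation}

It remains to bound the last term. Compress the inequality
$(\sigma_1\Id-A)(A-\sigma_n\Id)\geq0$ to the range of $U$. Since
$U^TA^2U=S^2+B^TB$, this gives
$$
B^TB\leq(\sigma_1\Id-S)(S-\sigma_n\Id)
\leq(\sqrt{\sigma_1}-\sqrt{\sigma_n})^2S .
$$
So $\Vert BS^{-1/2}\Vert_2\leq\delta\sqrt{\sigma_n}$, where
$\delta:=\sqrt{\sigma_1/\sigma_n}-1$. We also have $S\geq\sigma_n\Id$
and $C\geq\sigma_n\Id$. Therefore
$$
\Vert BMS^{-1/2}\Vert\leq\delta\beta,\qquad
\Vert(N^T-N)BS^{-1/2}\Vert\leq2\delta\gamma .
$$
Now \eqref{q} yields
$$
-\tfrac12q'\geq\alpha^2+\beta^2+\gamma^2-\delta\alpha(\beta+2\gamma)
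\geq\Big(1-\frac{\sqrt5}{2}\delta\Big)(\alpha^2+\beta^2+\gamma^2).
$$
The coefficient is positive, because
$\delta\leq\sqrt{7/2}-1<0.88<2/\sqrt5$. Thus $q$ is nonincreasing. It
tends to zero at both ends, so it is constant, and $D$, $M$ and $N$
vanish. Then $\eta'=0$, and hence $\eta=0$.
\end{proof}

\begin{prop}\label{closure}
{\bf Closures.} For every generic $A$, the closure of $W^u(I)$ is the
union of the $W^u(J)$ with $|J|=k$ and $I\preceq J$.
\end{prop}

\begin{proof}
The closure is a compact invariant subset of $\G_k$. By Proposition
\ref{residual}, the singular values of $R$ on this set are bounded by
those of $A-E_I$. If the set meets $W^u(J)$, then it contains $E_J$. The
count in the proof of Proposition \ref{bruhat} then gives $I\preceq J$.

Conversely, let $I=\{i_1<\dots<i_k\}\prec J=\{j_1<\dots<j_k\}$. Take the
least $a$ with $i_a>j_a$. Then $i_a-1\notin I$. Replacing $i_a$ by
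$i_a-1$ gives a set $I'$ with $I\prec I'\preceq J$ and
$\ell(I')=\ell(I)-1$. By Propositions \ref{bruhat} and \ref{trans},
there is a transversal connection from $E_I$ to $E_{I'}$. By (A3), the
closure of $W^u(I)$ contains $W^u(I')$. Induction on $\ell(I)$ finishes
the proof.
\end{proof}

Propositions \ref{grass} and \ref{closure} prove Proposition
\ref{main}(iii).

We identify $\G_k$ with the Grassmannian by sending $P$ to its range.
The {\bf linear flow} moves this range by $e^{tA}$. In a moving frame it
is $U'=VB$, $V'=-UB^T$. Its unstable manifolds are the Schubert cells
$\Omega_I$; see (A5).

\begin{prop}\label{equiv}
{\bf Equivalence with the linear flow.} If
$\sigma_1\leq\frac72\sigma_n$, then the flow of (*) on $\G_k$ is
Morse--Smale and is topologically equivalent to the linear flow.
\end{prop}

\begin{proof}
For $0\leq\tau\leq1$, consider the vector field on the Grassmannian
given by
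$$
U'=VB\big((1-\tau)S+\tau\Id\big).
$$
For $\tau<1$ it is a positive multiple of the field \eqref{P} for the
matrix $A+\frac{\tau}{1-\tau}\Id$. The condition number of that matrix
is at most $7/2$. The field has a strict Lyapunov function and finitely
many equilibrium points, all hyperbolic. By Proposition \ref{trans} it
is Morse--Smale. For $\tau=1$ we get the linear flow, which is also
Morse--Smale. By (A4), the topological equivalence class is locally
constant in $\tau$, and hence constant.
\end{proof}

The proof of Proposition \ref{main} is now complete.

The two flows can be compared even without a bound on the condition
number, because both decrease the singular values of the residual.

\begin{prop}\label{norms}
{\bf Sets of good approximations.} Let $\nu$ be a norm on
$\real^{m\times n}$ which is invariant under left and right orthogonal
multiplication. Let $\nu(A-E_{[k]})\leq c<\nu(A-E_{[k-1]})$. Then
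$$
\mathcal N:=\{X\in\Rank(k):\nu(A-X)\leq c\}
$$
has the same \v{C}ech cohomology ring as the union of the cells
$\Omega_I$ with $\nu(A-E_I)\leq c$. Its $d$-th Betti number modulo $2$
is the number of these $I$ with $\ell(I)=d$. In particular $\mathcal N$
is connected.
\end{prop}

\begin{proof}
Such a norm is a nondecreasing function of the singular values, and
$E_{[k-1]}$ is a best approximation of rank at most $k-1$ in it (Mirsky
(1960)). So $\mathcal N$ is compact. It is forward invariant by
Proposition \ref{residual}.

Let $K$ be any compact set which is forward invariant under a flow
$\psi_t$. The inclusion of $\psi_tK$ in $K$ is a homotopy equivalence,
because its composite with the homeomorphism $\psi_t:K\to\psi_tK$ is
homotopic to the identity. By the continuity of \v{C}ech cohomology, $K$
has the cohomology of $\bigcap_{t\geq0}\psi_tK$.

For (*), the two choices $K=\mathcal N$ and $K=\mathcal N\cap\G_k$ give
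the same intersection. It is the union of the $W^u(I)$ with
$E_I\in\mathcal N$. Along the linear flow we have $C'=-2BB^T\leq0$. So
$\mathcal N\cap\G_k$ is forward invariant under that flow too, and the
intersection is then the union of the corresponding $\Omega_I$. This
union is closed, and (A5) gives its Betti numbers.
\end{proof}

\example We write $24$ for the set $\{2,4\}$, and so on.

\Case $n=4$, $k=2$.

The connections in $\Rank(2)$ are the arrows in
$$
34\to24\to14\to13\to12,\qquad 24\to23\to13,
$$
together with their composites. No solution joins $E_{14}$ and $E_{23}$
in either direction.

The closure of $\Omega_{24}$ is defined by $\det(u_3,u_4)=0$, where
$u_i^T$ is row $i$ of $U$. Equation \eqref{frame} says that
$u_i'=(\sigma_iS-S^2)u_i$. Let the columns of $U$ be
$(1,1,0,0)^T/\sqrt2$ and $(1,-1,1,1)^T/2$. Then $u_3=u_4=(0,1/2)^T$, so
the determinant is zero. Its derivative is
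$$
(\sigma_3-\sigma_4)\det(Su_3,u_3)
=\frac{(\sigma_1-\sigma_2)(\sigma_3-\sigma_4)}{8\sqrt2}\neq0 .
$$
Thus this Schubert variety is not invariant for any generic $A$.

\Case $n=5$, $k=2$, $A=\diag(10,9,8,2,1)$.

Here $2f_A(E_{15})=149$ and $\ell(15)=3$, while $2f_A(E_{23})=105$ and
$\ell(23)=2$. Both the objective function and the index would allow a
solution from $E_{15}$ to $E_{23}$. There is none, since the spectral
norm of the residual would have to rise from $9$ to $10$.

\section{Appendix: Standard facts}

\begin{prop}\label{facts}
{\bf The nuclear norm.}
\begin{itemize}
\item Let $Z(t)$ be a differentiable curve, and let
$Z(t_0)=\sum z_iu_iv_i^T$ be a singular value decomposition with all
$z_i>0$. If $\Vert Z(t)\Vert_*$ is differentiable at $t_0$, its
derivative there is $\sum u_i^TZ'(t_0)v_i$.
\item Formula \eqref{interval} holds.
\end{itemize}
\end{prop}

\begin{proof}
If $\Vert O\Vert_2\leq1$ and $Z=\sum z_iu_iv_i^T$, then
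$\langle O,Z\rangle=\sum z_iu_i^TOv_i\leq\Vert Z\Vert_*$. Equality holds
exactly when $u_i^TOv_i=1$ for all $i$.

For the first statement take $O:=\sum u_iv_i^T$. The function
$\Vert Z(t)\Vert_*-\langle O,Z(t)\rangle$ then has a minimum at $t_0$.

For the second, let $O$ be the identity in the leading $r\times r$ block
and zero elsewhere. Now equality holds exactly when $Z$ is positive
semidefinite in that block and zero elsewhere. Since
$\Vert A\Vert_*=\langle O,X\rangle+\langle O,A-X\rangle$, we have
$X\in[0,A]$ if and only if both $X$ and $A-X$ have this form.
\end{proof}

The following results are quoted. In (A2)--(A4), the vector field is
smooth and the manifold is compact.
\begin{itemize}
\item[(A1)] A real symmetric matrix which depends analytically on one
real parameter has analytic eigenvalues and an analytic orthonormal
basis of eigenvectors. This is Rellich's theorem; see Kato (1976),
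Chapter II.
\item[(A2)] Suppose that a solution joins two hyperbolic equilibrium
points, and that the unstable and stable manifolds are not transversal
along it. Then the adjoint of its variational equation has a nonzero
solution which tends to zero at both ends. See Palmer (1984).
\item[(A3)] Let $p$ and $q$ be hyperbolic equilibrium points. If
$W^u(p)$ meets $W^s(q)$ transversally at some point, then the closure of
$W^u(p)$ contains $W^u(q)$. This follows from the inclination lemma; see
Palis and de Melo (1982), Chapter 2.
\item[(A4)] Every vector field which is sufficiently $C^1$-close to a
Morse--Smale field is topologically equivalent to it. See Palis and
Smale (1970).
\item[(A5)] Let $A$ be diagonal with strictly decreasing entries. The
flow of $e^{tA}$ on the Grassmannian is Morse--Smale. Its unstable
manifolds are the cells $\Omega_I$, where $\Omega_I$ consists of the
subspaces with a basis of the form $e_i+\sum_{j<i}c_{ij}e_j$, $i\in I$.
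See Duistermaat, Kolk and Varadarajan (1983) or Shayman (1986). These
cells have dimension $\ell(I)$ and form a cell complex whose boundary
operator vanishes modulo $2$. See Milnor and Stasheff (1974), Sections 6
and 7.
\end{itemize}

\section{References}

\begin{itemize}
\item Arora, S., Cohen, N. and Hazan, E. (2018)
{\it On the optimization of deep networks: implicit acceleration by
overparameterization}, Proc. 35th Int. Conf. Machine Learning, 244--253.

\item Bah, B., Rauhut, H., Terstiege, U. and Westdickenberg, M. (2022)
{\it Learning deep linear neural networks: Riemannian gradient flows and
convergence to global minimizers}, Inf. Inference 11, 307--353.

\item Chernyakov, Yu.B., Sharygin, G.I. and Sorin, A.S. (2014)
{\it Bruhat order in full symmetric Toda system},
Comm. Math. Phys. 330, 367--399.

\item Driessel, K.R. (2007)
{\it A globally convergent flow for computing the best low rank
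approximation of a matrix}, arXiv:math/0702621.

\item Duistermaat, J.J., Kolk, J.A.C. and Varadarajan, V.S. (1983)
{\it Functions, flows and oscillatory integrals on flag manifolds and
conjugacy classes in real semisimple Lie groups},
Compositio Math. 49, 309--398.

\item Feppon, F. and Lermusiaux, P.F.J. (2018)
{\it A geometric approach to dynamical model order reduction},
SIAM J. Matrix Anal. Appl. 39, 510--538.

\item Gittens, A. and Mahoney, M.W. (2016)
{\it Revisiting the Nystr\"om method for improved large-scale machine
learning}, J. Mach. Learn. Res. 17, paper 117.

\item Helmke, U. and Moore, J.B. (1994)
{\it Optimization and Dynamical Systems}, Springer.

\item Helmke, U. and Shayman, M.A. (1995)
{\it Critical points of matrix least squares distance functions},
Lin. Alg. Appl. 215, 1--19.

\item Hou, T.Y., Li, Z. and Zhang, Z. (2021)
{\it Asymptotic escape of spurious critical points on the low-rank
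matrix manifold}, arXiv:2107.09207.

\item Kato, T. (1976)
{\it Perturbation Theory for Linear Operators}, second edition, Springer.

\item Lewowicz, J. (1980)
{\it Lyapunov functions and topological stability},
J. Differential Equations 38, 192--209.

\item Milnor, J.W. and Stasheff, J.D. (1974)
{\it Characteristic Classes}, Princeton University Press.

\item Mirsky, L. (1960)
{\it Symmetric gauge functions and unitarily invariant norms},
Quart. J. Math. 11, 50--59.

\item Palis, J. and de Melo, W. (1982)
{\it Geometric Theory of Dynamical Systems}, Springer.

\item Palis, J. and Smale, S. (1970)
{\it Structural stability theorems},
Proc. Sympos. Pure Math. 14, 223--231.

\item Palmer, K.J. (1984)
{\it Exponential dichotomies and transversal homoclinic points},
J. Differential Equations 55, 225--256.

\item Shayman, M.A. (1986)
{\it Phase portrait of the matrix Riccati equation},
SIAM J. Control Optim. 24, 1--65.
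\end{itemize}

\end{document}
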